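\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumerate}

\numberwithin{equation}{section}
\renewcommand{\theequation}{\arabic{section}.\arabic{equation}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{applem}{Lemma}[section]

\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\snr}{\mathsf{snr}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\spn}{\operatorname{span}}

\begin{document}

\title{A Short Proof of the Error Probability Bound for\\ Sparse Superposition Codes with AMP Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rush and Venkataramanan proved a large deviations bound for the section error rate of sparse superposition codes on the AWGN channel, decoded by approximate message passing (AMP). It applies to sufficiently large codes with a Gaussian design matrix, an exponentially decaying power allocation, and a fixed rate below capacity. With $L$ sections of size $M$ and $T$ iterations, its exponent is of order $L/(\log M)^{2T-1}$. We give a short, self-contained proof of this bound. We couple the design matrix to a sequence of exact posterior means in a Gaussian observation model, and check that this sequence nearly solves the AMP equations. A deterministic Lipschitz estimate then shows that the decoder stays close to it. No Gram matrix is inverted, and no concentration inequality is proved by induction. As a by-product, the factors $(T!)^{17}$ and $(T!)^{11}$ in the original bound are removed.
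\end{abstract}

\section{Introduction}

We study efficient communication at rates close to capacity over the additive white Gaussian noise (AWGN) channel. The channel adds independent $\mc N(0,\sigma^2)$ noise to each input symbol, and the input has average power $P$. Writing $\snr=P/\sigma^2$, the capacity is $\mc C=\frac12\log(1+\snr)$ nats.

Joseph and Barron introduced sparse superposition codes, also called sparse regression codes (SPARCs), for this channel \cite{JB12}, and gave the first efficient decoder that is reliable at every rate below $\mc C$ \cite{JB14}. Barron and Cho then developed a soft-decision decoder \cite{BC12,CB13,Cho14}. Decoders based on approximate message passing (AMP) were proposed in \cite{BK17,RGV17}, and the one in \cite{RGV17} was shown to achieve capacity asymptotically. Rush and Venkataramanan \cite[Theorem 1]{RV19} sharpened this to a large deviations bound at finite block lengths. The monograph \cite{VTB19} surveys these results.

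The proof in \cite{RV19} uses the conditioning method of \cite{Bol14,BM11}. It expresses the law of each AMP iterate, given the earlier ones, through inverse Gram matrices. It then carries an eight-part concentration lemma through an induction on the iteration number. The later analysis of spatially coupled codes \cite{RHV21} follows the same plan.

In this paper we prove the theorem of \cite{RV19} without studying the distribution of the AMP iterates. The probabilistic estimates are made for a reference sequence of posterior means, whose sections are exactly independent. The decoder itself enters only through a deterministic comparison.

Two earlier works are close in method. Reeves \cite{Ree25} analyzes general first-order algorithms by coupling the matrix to a comparison process and then using stability of the recursion, and we adopt this strategy. His bounds use Euclidean Lipschitz constants and depend on the condition number of the state evolution covariance. For a SPARC, a Euclidean stability estimate loses a power of the section size in each iteration, so it does not give the bound of \cite{RV19}. The particular decomposition of the design matrix that we use is the one Barron and Cho \cite{BC12,CB13} developed for their soft-decision decoder. Section \ref{sec:comments} gives further credits and explains what is new.

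\subsection{The sparse regression codebook}

The design matrix $A$ has $n$ rows and $N=ML$ columns, with i.i.d.\ $\mc N(0,1/n)$ entries. The $N$ coordinates are divided into $L$ sections of size $M\ge2$. The message vector $\beta\in\reals^N$ has one non-zero entry in each section. In section $\ell$ this entry equals $\sqrt{P_\ell}$, where $P_\ell>0$ and $\sum_\ell P_\ell=P$. The $L$ positions are independent and uniform, and the rate $R$ is given by
\begin{equation}
nR=L\log M. \label{eq:rate}
\end{equation}
The decoder knows $A$ and observes
\begin{equation}
y=A\beta+w,\qquad w\sim\mc N(0,\sigma^2I/n),
\end{equation}
where $A,\beta,w$ are independent. This is the model of \cite{RV19} with every vector divided by $\sqrt n$, a rescaling that does not affect the decoder's decisions. The exponentially decaying power allocation is
\begin{equation}
P_\ell=(P+\sigma^2)\,(e^{2\mc C/L}-1)\,e^{-2\mc C\ell/L},\qquad 1\le\ell\le L. \label{eq:alloc}
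\end{equation}

\subsection{Notation}

Logarithms are natural, $A^*$ is the transpose of $A$, and $\norm{\cdot}$ is the Euclidean norm. Section $\ell$ of $h\in\reals^N$ is denoted by $h_{(\ell)}\in\reals^M$. We use the section-wise norms
\[
\norm{h}_{1,2}=\Big(\sum_{\ell}\norm{h_{(\ell)}}_1^2\Big)^{1/2},\qquad
\norm{h}_{\infty,2}=\Big(\sum_{\ell}\norm{h_{(\ell)}}_\infty^2\Big)^{1/2}.
\]
They satisfy $\norm h_{\infty,2}\le\norm h\le\norm h_{1,2}$ and $|\ip{h}{h'}|\le\norm h_{1,2}\norm{h'}_{\infty,2}$. We also define
\[
\norm A_{\rm sec}=\max_J\norm{A_J}_{\rm op},
\]
where $A_J$ ranges over the $M^L$ submatrices of $A$ with one column from each section. The letters $c,c_0,c_1,\dots$ denote positive constants that depend only on $P$ and $\sigma^2$. The value of $c$ may change from line to line.

\subsection{The AMP channel decoder}

Starting from $\beta^0=0$ and $z^{-1}=0$, the decoder of \cite{RGV17,RV19} computes, for $t\ge0$,
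\begin{align}
z^t&=y-A\beta^t+\theta_{t-1}\big(P-\norm{\beta^t}^2\big)z^{t-1}, \label{eq:amp1}\\
\beta^{t+1}&=\eta^t(\beta^t+A^*z^t). \label{eq:amp2}
\end{align}
For an index $i$ in section $\ell$, the denoiser is
\begin{equation}
\eta^t_i(s)=\sqrt{P_\ell}\,
\frac{\exp(n\theta_t\sqrt{P_\ell}\,s_i)}{\sum_{j\text{ in section }\ell}\exp(n\theta_t\sqrt{P_\ell}\,s_j)}. \label{eq:eta}
\end{equation}
Section $\ell$ of $\eta^t(s)$ is non-negative and sums to $\sqrt{P_\ell}$, so $\norm{\eta^t(s)}^2\le P$.

The constants $\theta_t$ come from the state evolution recursion. Set $\theta_{-1}=0$ and $x_0=0$, and for $t\ge0$ let
\begin{equation}
\sigma_t^2=P(1-x_t),\qquad \tau_t^2=\sigma^2+\sigma_t^2,\qquad \theta_t=\frac1{\tau_t^2},\qquad
x_{t+1}=\frac1P\,\E\ip{\beta}{\eta^t(\beta+\tau_tZ)}, \label{eq:se}
\end{equation}
where $Z\sim\mc N(0,I/n)$ is independent of $\beta$. Since $x_t\in[0,1]$, we have $\sigma^2\le\tau_t^2\le\tau_0^2=\sigma^2+P$.

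After $T$ iterations, the decoder outputs the message $\hat\beta$ whose non-zero entry in each section is at a largest entry of that section of $\beta^T$.

\subsection{Structure of the paper and main contributions}

\begin{itemize}
\item Section \ref{sec:se} defines the number of iterations $T$ and bounds it in terms of the gap from capacity.
\item Section \ref{sec:main} states the bound of \cite{RV19}, with improved constants (Theorem \ref{thm:main}). It follows from a concentration inequality for $\norm{\beta^T-\beta}$ that holds for all $R\le\mc C$, all power allocations and all $T\ge1$ (Theorem \ref{thm:conc}).
\item Section \ref{sec:proof} constructs the reference sequence, states four lemmas, and deduces both theorems. Section \ref{sec:lemmas} proves the lemmas. The only outside results used are the standard inequalities in Appendix \ref{app:conc}.
\end{itemize}

\section{Bounds for state evolution parameters}\label{sec:se}

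Let $\Delta_R=(\mc C-R)/\mc C$ be the fractional gap from capacity.

\begin{lem}\label{lem:se}
Let $0<R<\mc C$, and use the allocation \eqref{eq:alloc}. Put
\[
\psi=M^{-\Delta_R^2/24},\qquad \gamma=\frac{\Delta_R+\Delta_R^2}{2}-\frac{2\mc C}{L}-\snr\cdot\psi .
\]
If $\gamma>0$, then $x_t\ge1-\psi$ for some $t\le\lceil2\mc C/\gamma\rceil$.
\end{lem}
\begin{IEEEproof} See Appendix \ref{app:se}. \end{IEEEproof}

\subsection{Number of iterations and the gap from capacity}

Fix any $\kappa_2\in(0,1/32]$. This range contains the unspecified constant $\kappa_2$ of \cite{RV19}, which is chosen there to absorb a term proportional to $M^{-\delta^2(1-\delta)^2/32}$. As in that paper, define
\begin{equation}
f_R(M)=\frac{M^{-\kappa_2\Delta_R^2}}{\Delta_R\sqrt{\log M}},\qquad
T=\min\{t:\ x_t\ge1-f_R(M)\}, \label{eq:T}
\end{equation}
and assume that
\begin{equation}
\Delta_R\ge\sqrt{\frac{\log\log M}{\kappa_2\log M}}. \label{eq:gap}
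\end{equation}
Let $m=\Delta_R\sqrt{\log M}$, so that $m^2\ge32\log\log M$. Then
\[
f_R(M)\le\frac1m,\qquad \frac{\psi}{f_R(M)}\le m\,e^{-m^2/96},\qquad
\frac{\psi}{\Delta_R}\le\frac{(\log M)^{-5/6}}{m},
\]
and all three bounds tend to zero as $M\to\infty$. So once $M$ and $L\Delta_R$ exceed a constant depending only on $\snr$, we have $\psi\le f_R(M)<1$ and $\gamma>0$. Lemma \ref{lem:se} then gives
\begin{equation}
1\le T\le\Big\lceil\frac{4\mc C\,(1+o(1))}{\Delta_R+\Delta_R^2}\Big\rceil, \label{eq:Tbound}
\end{equation}
where $o(1)\to0$ as $M\to\infty$ and $L\Delta_R\to\infty$. Because $2\mc C\le\snr$, this recovers the bound on $T$ in \cite{RV19}, up to rounding to an integer.

\section{Performance of the AMP decoder}\label{sec:main}

The section error rate is $\mc E_{\rm sec}=\frac1L\#\{\ell:\hat\beta_{(\ell)}\ne\beta_{(\ell)}\}$. Probabilities in this section are over $A$, $\beta$ and $w$.

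\begin{thm}\label{thm:main}
Fix $0<R<\mc C$, and consider a SPARC of rate $R$ with the allocation \eqref{eq:alloc}. Assume \eqref{eq:gap}, and run the decoder for the number of iterations $T$ in \eqref{eq:T}. For sufficiently large $L,M$ and every $\epsilon>\frac{2\,\snr}{\mc C}f_R(M)$,
\begin{equation}
\Prob(\mc E_{\rm sec}>\epsilon)\le
K_T\exp\Big\{-\frac{\kappa_TL}{(\log M)^{2T-1}}\Big(\frac{\epsilon\sigma^2\mc C}{2}-Pf_R(M)\Big)^2\Big\}, \label{eq:main}
\end{equation}
where $K_T=12T^2$, $\kappa_T=(R/c)^{2T}$, and $c$ depends only on $P$ and $\sigma^2$.
\end{thm}

We derive Theorem \ref{thm:main} from the following result, in which $T$ is arbitrary.

\begin{thm}\label{thm:conc}
Consider a SPARC of rate $R\le\mc C$ with any power allocation, and let $\Lambda=n\max_\ell P_\ell/\sigma^2$. There is a constant $c_0$, depending only on $P$ and $\sigma^2$, such that for every integer $T\ge1$ and every $r>0$,
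\begin{equation}
\Prob\Big(\big|\,\norm{\beta^T-\beta}-\sigma_T\big|>(c_0\Lambda)^T\sqrt{r/n}\Big)\le12T^2e^{-r}. \label{eq:conc}
\end{equation}
\end{thm}

Both theorems are proved in Section \ref{sec:proof}.

\medskip
\noindent\textbf{Remarks}:
\begin{enumerate}
\item Theorem 1 of \cite{RV19} is \eqref{eq:main} with $K_T=\bar C^{2T}(T!)^{11}$ and $\kappa_T=[\bar c^{\,2T}(T!)^{17}]^{-1}$, where $R$ is fixed and $\bar c,\bar C$ do not depend on $L,M,n,\epsilon$. It follows from Theorem \ref{thm:main} with $\bar C=4$ and $\bar c=c/R$, even if the factorials are deleted. The analysis in \cite{RV19} is carried out for $R\ge\mc C/2$. On that whole range we may take $\bar c=2c/\mc C$, so the constants are uniform as $R$ approaches capacity.

\item The restriction on $\kappa_2$, condition \eqref{eq:gap}, and the largeness of $L,M$ are used only to ensure $1\le T<\infty$. The bound \eqref{eq:main} holds whenever this is the case.

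\item If $R$ and $\epsilon$ are fixed and $M=L^{\mathsf a}$ for a constant $\mathsf a>0$, then $T$ stays bounded by \eqref{eq:Tbound}. The exponent in \eqref{eq:main} is then of order $n/(\log n)^{2T}$.
\end{enumerate}

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:conc}}\label{sec:proof}

\subsection{Definitions and notation for the proof}\label{sec:defs}

We work in the setting of Theorem \ref{thm:conc}. Since $R\le\mc C\le\snr/2$,
\begin{equation}
\Lambda\ge\frac{n\,\snr}{L}=\frac{\snr\,\log M}{R}>1. \label{eq:Lambda}
\end{equation}
Both $\norm{\beta^T-\beta}$ and $\sigma_T$ lie in $[0,2\sqrt P]$. Hence \eqref{eq:conc} is trivial unless $r\ge1$ and $(c_0\Lambda)^T\sqrt{r/n}<2\sqrt P$. We will take $c_0\ge2+4\tau_0$, in which case the last inequality gives $4^T\Lambda r/n<\min(1,\snr)$. By \eqref{eq:Lambda}, we may therefore assume
\begin{equation}
1\le r\le n,\qquad T<\min(n,L). \label{eq:range}
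\end{equation}
Errors at step $t$ will be measured on the scale
\[
\delta_0=\sqrt{r/n},\qquad \delta_t=\sqrt{\Lambda r/n}\quad(t\ge1).
\]
We write $X\lesssim Y$ if $X\le c\,T^{j}\,Y$ for some absolute constant $j$. This notation is never iterated over $t$.

\subsubsection*{The reference sequence}
Let $\bar Z_k=(Z_k,\zeta_k)\in\reals^N\times\reals$, for $0\le k<T$, be i.i.d.\ $\mc N(0,I/n)$ vectors independent of $\beta$. Their joint law with $(A,w)$ will be chosen in Lemma \ref{lem:couple}. Put $b^0=0$ and, for $0\le t<T$,
\begin{equation}
a_t=\sqrt{\theta_t-\theta_{t-1}},\qquad Y_t=a_t\beta+Z_t,\qquad
s^t=\tau_t^2\sum_{k=0}^ta_kY_k,\qquad b^{t+1}=\eta^t(s^t). \label{eq:ref}
\end{equation}
Let $\mc F_t$ be the sigma-algebra generated by $Y_0,\dots,Y_{t-1}$.

Suppose that $\theta_0\le\dots\le\theta_t$, so that $a_0,\dots,a_t$ are real. Since $\sum_{k\le t}a_k^2=\theta_t$,
\begin{equation}
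s^t=\beta+\tau_t^2\sum_{k=0}^ta_kZ_k, \label{eq:st}
\end{equation}
and $(\beta,s^t)$ has the law of $(\beta,\beta+\tau_tZ)$ in \eqref{eq:se}. All messages have the same norm, so the posterior of $\beta$ given $\mc F_{t+1}$ is proportional to
\[
\exp\Big(n\sum_{k\le t}a_k\ip{Y_k}{\beta}\Big)=\exp\big(n\theta_t\ip{s^t}{\beta}\big).
\]
Thus \emph{the sections of $\beta$ are independent given $\mc F_{t+1}$}, and
\begin{equation}
b^{t+1}=\E[\beta\mid\mc F_{t+1}],\qquad
\E\norm{\beta-b^{t+1}}^2=\E\ip{\beta}{\beta-b^{t+1}}=\sigma_{t+1}^2. \label{eq:post}
\end{equation}
The estimate $b^t$ is also $\mc F_{t+1}$-measurable, and its mean squared error is $\sigma_t^2$. Hence $\sigma_{t+1}\le\sigma_t$, that is, $\theta_{t+1}\ge\theta_t$. So all the $a_t$ are real, and they lie in $[0,1/\sigma]$.

\subsubsection*{The extended errors}
We treat the noise as one more column of the design matrix. Define
\[
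\bar A=[\,A\mid w/\sigma\,],\qquad q^t=(\beta-b^t,\ \sigma)\in\reals^{N+1}.
\]
Then $\bar A$ has i.i.d.\ $\mc N(0,1/n)$ entries and is independent of $\beta$. Also $y-Ab^t=\bar Aq^t$ and $\norm{q^t}\le c$. For $0\le t<T$, let
\begin{equation}
d^t=\theta_tq^t-\theta_{t-1}q^{t-1}\quad(\text{with }d^0=\theta_0q^0),
\qquad\text{so that}\qquad q^t=\tau_t^2\sum_{k=0}^td^k. \label{eq:d}
\end{equation}
We have $\norm{q^0}=\tau_0$ and $\norm{d^0}=a_0$. For $t\ge1$, \eqref{eq:post} gives $\E\ip{q^{t-1}}{q^t}=\E\norm{q^t}^2=\tau_t^2$, and therefore
\begin{equation}
\E\norm{d^t}^2=\theta_t-2\theta_{t-1}+\theta_{t-1}=a_t^2. \label{eq:dmean}
\end{equation}

\subsubsection*{Two orthonormal systems}
Apply Gram--Schmidt to $b^1,\dots,b^{T-1}$ to obtain orthonormal vectors $\phi_1,\dots,\phi_{T-1}\in\reals^N$. If $b^t\in\spn(\phi_1,\dots,\phi_{t-1})$, use in its place the first coordinate vector outside this span, which exists by \eqref{eq:range}. In either case $\phi_t$ is $\mc F_t$-measurable and $b^t\in\spn(\phi_1,\dots,\phi_t)$. Set $\mc S_{-1}=\{0\}$ and
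\[
\mc S_t=\spn\{q^0,(\phi_1,0),\dots,(\phi_t,0)\}\subset\reals^{N+1},\qquad0\le t<T.
\]
This space contains $q^t$ and $d^t$. It has dimension $t+1$, because the last coordinate of $q^0$ is non-zero.

Let $\Pi_t$ be the orthogonal projection onto $\mc S_t$. Let $v_t$ be the unit vector in $\mc S_t$ that is orthogonal to $\mc S_{t-1}$ and has $\ip{v_t}{d^t}\ge0$, with a fixed rule for the sign if this inner product is zero. Both $\Pi_t$ and $v_t$ are functions of $(\beta,Z_0,\dots,Z_{t-1})$.

\subsection{The main lemmas}

The first lemma links the reference sequence to the channel.

\begin{lem}[Coupling]\label{lem:couple}
The vectors $\bar Z_0,\dots,\bar Z_{T-1}$, i.i.d.\ $\mc N(0,I/n)$ and independent of $\beta$, can be defined jointly with $(A,\beta,w)$ so that the following holds. There are orthonormal vectors $u_0,\dots,u_{T-1}\in\reals^n$ and scalars $\rho_k\ge0$, with $n\rho_k^2\sim\chi^2_{n-k}$, such that for $0\le k<T$,
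\begin{equation}
\bar A^*u_k=\rho_kv_k+(I-\Pi_k)\bar Z_k,\qquad
\bar A\,\mc S_k\subseteq\spn(u_0,\dots,u_k). \label{eq:couple}
\end{equation}
\end{lem}

We use this coupling from now on. The next lemma contains every tail estimate in the proof.

\begin{lem}[Concentration]\label{lem:good}
With probability at least $1-12T^2e^{-r}$, all of the following hold.
\begin{enumerate}[(a)]
\item $\norm A_{\rm sec}\le c$.
\item $|\rho_k-1|+\norm{\Pi_k\bar Z_k}+|\zeta_k|\lesssim\delta_0$ for $0\le k<T$. Consequently,
\begin{equation}
\norm{\bar A^*u_k-v_k-\bar Z_k}\lesssim\delta_0. \label{eq:row}
\end{equation}
\item $|\ip{h}{\beta-b^t}|\lesssim\delta_t$ for $0\le t<T$ and $h\in\{b^t,\phi_1,\dots,\phi_t,Y_0,\dots,Y_{t-1}\}$.
\item $\big|\norm{\beta-b^t}-\sigma_t\big|\lesssim\delta_t$ for $0\le t\le T$, and $\big|\norm{d^t}-a_t\big|\lesssim\delta_t$ for $0\le t<T$.
\end{enumerate}
\end{lem}

Define reference residuals by $\tilde z^{-1}=0$ and
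\begin{equation}
\tilde z^t=\tau_t^2\sum_{k=0}^ta_ku_k,\qquad\text{so that}\qquad\norm{\tilde z^t}=\tau_t. \label{eq:ztilde}
\end{equation}
The pair $(b^t,\tilde z^t)$ nearly satisfies the AMP equations \eqref{eq:amp1}--\eqref{eq:amp2}.

\begin{lem}[Approximate solution]\label{lem:approx}
On the event of Lemma \ref{lem:good}, for $0\le t<T$,
\begin{align}
\norm{b^t+A^*\tilde z^t-s^t}&\lesssim\delta_t, \label{eq:def1}\\
\big\|y-Ab^t+\theta_{t-1}(P-\norm{b^t}^2)\tilde z^{t-1}-\tilde z^t\big\|&\lesssim\delta_t. \label{eq:def2}
\end{align}
\end{lem}

The last lemma is deterministic.

\begin{lem}[Lipschitz bounds]\label{lem:lip}
For all $h,s,s'\in\reals^N$, $u\in\reals^n$ and $t\ge0$,
\[
\norm{A^*u}_{\infty,2}\le\norm A_{\rm sec}\norm u,\qquad
\norm{Ah}\le\norm A_{\rm sec}\norm h_{1,2},\qquad
\norm{\eta^t(s)-\eta^t(s')}_{1,2}\le\Lambda\norm{s-s'}_{\infty,2}.
\]
\end{lem}

Lemmas \ref{lem:couple}--\ref{lem:lip} are proved in Section \ref{sec:lemmas}.

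\subsection{Comments on the lemmas}\label{sec:comments}

The extended vector $(\beta,\sigma)$, its successive orthonormal components, the chi-square variables and the weights $a_k$ come from the work of Barron and Cho \cite{BC12,CB13}, which builds on \cite{JB14}. Related decompositions for AMP appear in \cite{Lu21,LW24}, and \cite{LW24} completes projected Gaussian vectors with independent noise, as we do. Following \cite{Ree25}, we take the directions in Lemma \ref{lem:couple} from the reference sequence rather than from the algorithm. The view of Bayes-optimal AMP as accumulating independent Gaussian observations of the signal also appears in \cite{MW22}. The bound on $\eta^t$ in Lemma \ref{lem:lip} is, up to a factor of two, \cite[Lemma 9]{Cho14}, and is used in \cite{RV19} as well.

Two observations turn these ingredients into a short proof. First, $b^t$ is an exact posterior mean under a product posterior. Its error is therefore nearly orthogonal to any $\mc F_t$-measurable unit vector, however ill-conditioned the procedure that produced that vector. Lemma \ref{lem:good}(c) applies this to the $\phi_j$, which replaces inverse Gram matrices and lower bounds on the increments of state evolution. The same estimate for the $Y_k$ produces the last term of \eqref{eq:amp1}, without Stein's lemma.

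Second, the recursion is stable in the section-wise norms. The spectral norm of $A$ is at least of order $\sqrt{N/n}=\sqrt{MR/\log M}$, whereas $\norm A_{\rm sec}$ is bounded. Each iteration therefore amplifies errors by a factor of at most $c\Lambda$. Under \eqref{eq:alloc}, at a fixed rate, this factor is of order $\log M$.

\subsection{Proof of Theorem \ref{thm:conc}}

Work on the event of Lemma \ref{lem:good}, where $\norm A_{\rm sec}\le c$. Let $\omega_t$ be the sum of the left sides of \eqref{eq:def1} and \eqref{eq:def2}, and put
\[
D_t=\norm{\beta^t-b^t}_{1,2}+\norm{z^{t-1}-\tilde z^{t-1}},\qquad\text{so that }D_0=0.
\]
By \eqref{eq:amp1}, the vector $z^t-\tilde z^t$ is within Euclidean distance $\omega_t$ of
\[
-A(\beta^t-b^t)+\theta_{t-1}\big(P-\norm{\beta^t}^2\big)(z^{t-1}-\tilde z^{t-1})
+\theta_{t-1}\big(\norm{b^t}^2-\norm{\beta^t}^2\big)\tilde z^{t-1}.
\]
We have $\norm{\beta^t},\norm{b^t}\le\sqrt P$, $\theta_{t-1}\le\sigma^{-2}$ and $\norm{\tilde z^{t-1}}\le\tau_0$. Lemma \ref{lem:lip} therefore gives
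\[
\norm{z^t-\tilde z^t}\le cD_t+\omega_t .
\]
By \eqref{eq:amp2}, \eqref{eq:ref} and Lemma \ref{lem:lip} again,
\[
\norm{\beta^{t+1}-b^{t+1}}_{1,2}\le\Lambda\norm{\beta^t+A^*z^t-s^t}_{\infty,2}
\le\Lambda\big(D_t+c\norm{z^t-\tilde z^t}+\omega_t\big).
\]
Since $\Lambda>1$, these two bounds imply $D_{t+1}\le c_1\Lambda(D_t+\omega_t)$, with a constant $c_1\ge1$ that does not depend on $T$. By Lemma \ref{lem:approx}, $\omega_t\lesssim\delta_t\le\Lambda^t\delta_0$. Hence
\[
\norm{\beta^T-b^T}\le D_T\le\sum_{t=0}^{T-1}(c_1\Lambda)^{T-t}\omega_t\lesssim(c_1\Lambda)^T\delta_0 .
\]
Combined with Lemma \ref{lem:good}(d) at $t=T$, this yields $\big|\norm{\beta^T-\beta}-\sigma_T\big|\lesssim(c_1\Lambda)^T\delta_0$. The hidden factor $cT^j$ is at most $c_2^T$ for a suitable $c_2$. So \eqref{eq:conc} holds with $c_0=\max(c_1c_2,\,2+4\tau_0)$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

By \eqref{eq:Tbound}, $1\le T<\infty$. We may assume $\epsilon\le1$, since $\mc E_{\rm sec}\le1$. The allocation \eqref{eq:alloc} is decreasing, with
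\[
P_1=\tau_0^2(1-e^{-2\mc C/L})\le\frac{2\mc C\tau_0^2}{L},\qquad
P_L=\sigma^2(e^{2\mc C/L}-1)\ge\frac{2\mc C\sigma^2}{L}.
\]
In particular, $c_0\Lambda\le c_3\,n/L=c_3(\log M)/R$.

We pass from section errors to squared error as in \cite{RGV17}. If section $\ell$ is decoded wrongly, the entry of $\beta^T$ at the true position is at most $\sqrt{P_\ell}/2$. That section then contributes at least $P_L/4$ to $\norm{\beta^T-\beta}^2$. Hence $\mc E_{\rm sec}>\epsilon$ implies
\[
\norm{\beta^T-\beta}^2>\alpha:=\epsilon\sigma^2\mc C/2 .
\]
On the other hand, $\sigma_T^2\le\alpha':=Pf_R(M)$ by \eqref{eq:T}, and the hypothesis on $\epsilon$ says that $\alpha'<\alpha$. Theorem \ref{thm:conc} now gives $\Prob(\mc E_{\rm sec}>\epsilon)\le12T^2e^{-r}$, where
\[
r=\frac{n(\sqrt\alpha-\sqrt{\alpha'})^2}{(c_0\Lambda)^{2T}}
\ \ge\ \frac{L}{c_3^{2T}}\Big(\frac{R}{\log M}\Big)^{2T-1}\frac{(\alpha-\alpha')^2}{2\sigma^2\mc C}.
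\]
Here we used $(\sqrt\alpha+\sqrt{\alpha'})^2\le4\alpha\le2\sigma^2\mc C$. Finally $R^{2T-1}\ge R^{2T}/\mc C$, so \eqref{eq:main} holds with $c=c_3\max(1,\sqrt2\,\sigma\mc C)$. \qed

\section{Proofs of Lemmas \ref{lem:couple}--\ref{lem:lip}}\label{sec:lemmas}

\subsection{Proof of Lemma \ref{lem:couple}}

We reveal $\bar A$ one column and one row at a time, in adaptively chosen bases. For subspaces $\mc U\subseteq\reals^n$ and $\mc V\subseteq\reals^{N+1}$, call a random matrix \emph{standard on $\mc U\times\mc V$} if it vanishes on $\mc V^\perp$, has range in $\mc U$, and has i.i.d.\ $\mc N(0,1/n)$ entries in orthonormal bases of $\mc U$ and $\mc V$. By rotational invariance, the choice of bases does not matter.

Let $\xi_0,\dots,\xi_{T-1}$ be i.i.d.\ $\mc N(0,I/n)$ vectors in $\reals^{N+1}$, independent of $(\beta,\bar A)$. Suppose that $(\rho_j,u_j,\bar Z_j)_{j<k}$ have been constructed. Let $\mc H_k$ be the sigma-algebra generated by these and $\beta$, and let $\mc U_{k-1}=\spn(u_j:j<k)$. Suppose also that we have a matrix $G_k$ which, given $\mc H_k$, is standard on $\mc U_{k-1}^\perp\times\mc S_{k-1}^\perp$. For $k=0$ we take $G_0=\bar A$.

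Condition on $\mc H_k$. This fixes $\mc S_k$ and the unit vector $v_k\in\mc S_{k-1}^\perp$. The column $G_kv_k$ is an isotropic Gaussian vector in the $(n-k)$-dimensional space $\mc U_{k-1}^\perp$. Write it as $\rho_ku_k$, with $\rho_k>0$ and $\norm{u_k}=1$. Then $u_k\perp\mc U_{k-1}$ and $n\rho_k^2\sim\chi^2_{n-k}$. The remaining part $G_k(I-\Pi_k)$ is independent of this column, and is standard on $\mc U_{k-1}^\perp\times\mc S_k^\perp$.

Now condition also on $(\rho_k,u_k)$, and split off the row of the remaining part in the direction $u_k$. This gives
\begin{equation}
G_k=u_k(\rho_kv_k+g_k)^*+G_{k+1}, \label{eq:peel}
\end{equation}
where $g_k\sim\mc N(0,(I-\Pi_k)/n)$, the matrix $G_{k+1}$ is standard on $\mc U_k^\perp\times\mc S_k^\perp$, and the two are independent. Set
\[
\bar Z_k=g_k+\Pi_k\xi_k .
\]
Under the present conditioning, $\bar Z_k$ is $\mc N(0,I/n)$ and independent of $G_{k+1}$. Hence $\bar Z_k$ is independent of $\mc H_k$, and $G_{k+1}$ is still standard given $\mc H_{k+1}$. The construction can therefore continue, and the $\bar Z_k$ are i.i.d.\ and independent of $\beta$.

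Iterating \eqref{eq:peel} gives $\bar A=\sum_{j\le k}u_j(\rho_jv_j+g_j)^*+G_{k+1}$. Since $g_k=(I-\Pi_k)\bar Z_k$, $G_{k+1}^*u_k=0$ and $G_{k+1}\Pi_k=0$, both claims in \eqref{eq:couple} follow. \qed

\subsection{Proof of Lemma \ref{lem:good}}

\textbf{(a)} Apply Lemma \ref{lem:ds} with $x=\sqrt{2(R+1)}$ to each of the $M^L=e^{nR}$ matrices $A_J$. Except with probability $e^{-n}\le e^{-r}$,
\[
\norm A_{\rm sec}\le1+\sqrt{L/n}+\sqrt{2(R+1)}.
\]
The right side is at most $c$, because $R\le\mc C$ and $L/n\le\mc C/\log2$.

\textbf{(b)} The projection $\Pi_k$ has rank $k+1$ and is independent of $\bar Z_k$. So $n\rho_k^2$, $n\norm{\Pi_k\bar Z_k}^2$ and $n\zeta_k^2$ are chi-square variables with $n-k$, $k+1$ and $1$ degrees of freedom. Apply Lemma \ref{lem:chi} to each, and use $\sqrt n-\sqrt{n-k}\le\sqrt k$. Except with total probability $6Te^{-r}$, each of $|\rho_k-1|$, $\norm{\Pi_k\bar Z_k}$ and $|\zeta_k|$ is at most
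\[
(\sqrt T+1+\sqrt{2r})/\sqrt n\lesssim\delta_0 .
\]
The vector in \eqref{eq:row} equals $(\rho_k-1)v_k-\Pi_k\bar Z_k$ by \eqref{eq:couple}, so \eqref{eq:row} follows.

\textbf{(c)} The case $t=0$ is trivial, since $b^0=0$. For $t\ge1$, condition on $\mc F_t$, which fixes each listed $h$. The variables $\ip{h_{(\ell)}}{\beta_{(\ell)}}$ are then independent and bounded in absolute value by $\sqrt{P_\ell}\,\norm{h_{(\ell)}}_\infty$. By \eqref{eq:post}, their sum has mean $\ip{h}{b^t}$. Lemma \ref{lem:hoeff} shows that, except with probability $2e^{-r}$,
\[
|\ip{h}{\beta-b^t}|\le\sqrt{2r\max_\ell P_\ell}\ \norm h_{\infty,2}=\sqrt2\,\sigma\delta_t\norm h_{\infty,2}.
\]
There are fewer than $T^2$ pairs $(t,h)$ with $t\ge1$, so the total failure probability is at most $2T^2e^{-r}$.

It remains to check that $\norm h_{\infty,2}\lesssim1$ when (a) and (b) hold. This is clear for $b^t$ and the $\phi_j$. For $Y_k$, we use \eqref{eq:row}, Lemma \ref{lem:lip} and $\delta_0\le1$:
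\[
\norm{Y_k}_{\infty,2}\le a_k\sqrt P+\norm{A^*u_k}_{\infty,2}+\norm{v_k}+\norm{\bar A^*u_k-v_k-\bar Z_k}\lesssim1 .
\]

\textbf{(d)} For $t=0$ both left sides vanish. Let $t\ge1$. The sections of $(\beta,Z_0,\dots,Z_{T-1})$ are independent, and the denoisers act section by section. Hence each of $\norm{\beta-b^t}^2$ and $\norm{d^t}^2$ is a non-negative constant plus a sum of $L$ independent variables with values in $[0,c\max_\ell P_\ell]$. Their means are $\sigma_t^2$ and $a_t^2$, by \eqref{eq:post} and \eqref{eq:dmean}. Since $\sqrt{r\max_\ell P_\ell}=\sigma\delta_t$, Lemma \ref{lem:sqrt} gives the claims, except with total probability $4Te^{-r}$.

The four failure probabilities add up to at most $12T^2e^{-r}$. Indeed, for $T=1$ part (c) contributes nothing, and for $T\ge2$ we have $1+6T+2T^2+4T\le12T^2$. \qed

\subsection{Proof of Lemma \ref{lem:approx}}

Fix $t$. For scalars or vectors, write $X\approx X'$ if $\norm{X-X'}\lesssim\delta_t$. Note that $\delta_k\le\delta_t$ for $k\le t$. We have the identities
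\[
\ip{\beta}{\beta-b^k}=\norm{\beta-b^k}^2+\ip{b^k}{\beta-b^k},\qquad
P-\norm{b^k}^2=\norm{\beta-b^k}^2+2\ip{b^k}{\beta-b^k}.
\]
With parts (c) and (d) of Lemma \ref{lem:good}, they give
\begin{equation}
\ip{\beta}{\beta-b^k}\approx\sigma_k^2\approx P-\norm{b^k}^2,\qquad0\le k\le t. \label{eq:overlap}
\end{equation}

\emph{Step 1: Expanding $q^t$ in the basis $(v_k)$.} We claim that $d^t\approx a_tv_t$. For $t=0$ this is an equality, so let $t\ge1$. By Lemma \ref{lem:good}(c) at times $t$ and $t-1$,
\[
\ip{d^t}{(\phi_j,0)}=\theta_t\ip{\phi_j}{\beta-b^t}-\theta_{t-1}\ip{\phi_j}{\beta-b^{t-1}}\approx0,\qquad1\le j<t.
\]
By \eqref{eq:overlap}, $\ip{q^k}{q^0}\approx\tau_k^2$ for $k\le t$, and so
\[
\ip{d^t}{q^0}\approx\theta_t\tau_t^2-\theta_{t-1}\tau_{t-1}^2=0 .
\]
Any unit vector in $\mc S_{t-1}$ has the form $\lambda_0q^0+\sum_{1\le j<t}\lambda_j(\phi_j,0)$. Its last coordinate shows that $|\lambda_0|\le1/\sigma$. Orthonormality of the $\phi_j$ then gives $|\lambda_j|\le1+\tau_0/\sigma$ for $j\ge1$. The last two displays therefore imply $\Pi_{t-1}d^t\approx0$.

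Since $d^t\in\mc S_t$, it follows that $d^t\approx\ip{d^t}{v_t}v_t$. The coefficient is non-negative, so $\ip{d^t}{v_t}\approx\norm{d^t}\approx a_t$ by Lemma \ref{lem:good}(d). This proves the claim. The same argument applies separately to each $k\le t$, and summing in \eqref{eq:d} yields
\begin{equation}
q^t\approx\tau_t^2\sum_{k=0}^ta_kv_k. \label{eq:qt}
\end{equation}

\emph{Step 2: Proof of \eqref{eq:def1}.} By \eqref{eq:ztilde}, \eqref{eq:row} and \eqref{eq:qt},
\[
\bar A^*\tilde z^t\approx\tau_t^2\sum_{k=0}^ta_k(v_k+\bar Z_k)\approx q^t+\tau_t^2\sum_{k=0}^ta_k\bar Z_k .
\]
By \eqref{eq:st}, the first $N$ coordinates of this relation read $A^*\tilde z^t\approx(\beta-b^t)+(s^t-\beta)$. This is \eqref{eq:def1}.

\emph{Step 3: Proof of \eqref{eq:def2}.} Since $q^t\in\mc S_t$, Lemma \ref{lem:couple} places $y-Ab^t=\bar Aq^t$ in the span of $u_0,\dots,u_t$. Using \eqref{eq:row} and \eqref{eq:qt},
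\begin{equation}
y-Ab^t=\sum_{k=0}^t\ip{\bar A^*u_k}{q^t}\,u_k
\approx\sum_{k=0}^t\ip{v_k+\bar Z_k}{q^t}\,u_k
\approx\tilde z^t+\sum_{k=0}^t\ip{\bar Z_k}{q^t}\,u_k. \label{eq:resid}
\end{equation}
For $k=t$, Lemma \ref{lem:good}(b) gives $\ip{\bar Z_t}{q^t}=\ip{\Pi_t\bar Z_t}{q^t}\approx0$. For $k<t$, substitute $Z_k=Y_k-a_k\beta$, and use Lemma \ref{lem:good}(b),(c) and \eqref{eq:overlap}:
\[
\ip{\bar Z_k}{q^t}=\ip{Y_k}{\beta-b^t}-a_k\ip{\beta}{\beta-b^t}+\sigma\zeta_k
\approx-a_k\big(P-\norm{b^t}^2\big).
\]
Since $\sum_{k<t}a_ku_k=\theta_{t-1}\tilde z^{t-1}$, inserting these estimates in \eqref{eq:resid} gives \eqref{eq:def2}. \qed

\subsection{Proof of Lemma \ref{lem:lip}}

Choosing in each section an entry of $A^*u$ of largest magnitude shows that
\[
\norm{A^*u}_{\infty,2}=\max_J\norm{A_J^*u}\le\norm A_{\rm sec}\norm u .
\]
The second bound follows from the first, because $\ip{Ah}{u}\le\norm h_{1,2}\norm{A^*u}_{\infty,2}$ for every $u$.

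For the third, write section $\ell$ of $\eta^t(s)$ as $\sqrt{P_\ell}\,p$, where $p$ is a probability vector. The derivative of its $i$th entry in a direction $h$ is $n\theta_tP_\ell\,p_i(h_i-\bar h)$, where $\bar h=\sum_jp_jh_j$. Now $n\theta_tP_\ell\le\Lambda$, and
\[
\sum_ip_i|h_i-\bar h|\le\Big(\sum_ip_ih_i^2\Big)^{1/2}\le\norm{h_{(\ell)}}_\infty .
\]
Integrating along the segment from $s'$ to $s$ gives $\norm{\eta^t(s)_{(\ell)}-\eta^t(s')_{(\ell)}}_1\le\Lambda\norm{(s-s')_{(\ell)}}_\infty$. Squaring and summing over $\ell$ completes the proof. \qed

\appendices

\section{Proof of Lemma \ref{lem:se}}\label{app:se}

The use of Jensen's inequality and of a threshold on $\nu_\ell$ follows \cite{RV19}. Write $\Delta=\Delta_R\in(0,1)$. Fix $t$, and let $\nu_\ell=LP_\ell/(R\tau_t^2)$ and $\mu_\ell=\sqrt{nP_\ell}/\tau_t=\sqrt{\nu_\ell\log M}$. By \eqref{eq:eta} and \eqref{eq:se}, $\sigma_{t+1}^2=\sum_\ell P_\ell\,e_\ell$, where
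\[
e_\ell=\E\,\frac{V}{1+V},\qquad V=e^{-\mu_\ell^2-\mu_\ell U_1}\sum_{j=2}^Me^{\mu_\ell U_j},
\]
and $U_1,\dots,U_M$ are i.i.d.\ $\mc N(0,1)$. For $\lambda\in[0,1]$ we have $V/(1+V)\le V^\lambda$. Jensen's inequality, applied conditionally on $U_1$, gives
\[
e_\ell\le\E\big(Me^{-\mu_\ell^2/2-\mu_\ell U_1}\big)^\lambda=M^{\lambda-\lambda(1-\lambda)\nu_\ell/2}.
\]
If $\nu_\ell\ge2+\Delta$, the last exponent is at most $-\lambda\Delta/2+3\lambda^2/2$. Taking $\lambda=\Delta/6$ then gives $e_\ell\le\psi$. Using $e_\ell\le1$ for the other sections,
\[
\tau_{t+1}^2\le\sigma^2+P\psi+\sum_{\ell:\ \nu_\ell<2+\Delta}P_\ell .
\]
If the sum is empty, then $x_{t+1}\ge1-\psi$. Otherwise it runs over all $\ell\ge k$, for some $k$ with $LP_k<(2+\Delta)R\tau_t^2$. Summing the geometric series \eqref{eq:alloc}, and using $(1-e^{-x})^{-1}\le1+1/x$ and $R=(1-\Delta)\mc C$, we get
\[
\sigma^2+\sum_{\ell\ge k}P_\ell=\frac{P_k}{1-e^{-2\mc C/L}}
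\le\frac{LP_k}{2\mc C}\Big(1+\frac{2\mc C}{L}\Big)
<\Big(1-\frac{\Delta+\Delta^2}{2}\Big)\Big(1+\frac{2\mc C}{L}\Big)\tau_t^2 .
\]
Since $P\psi\le\snr\cdot\psi\,\tau_t^2$, in this second case $\tau_{t+1}^2<(1-\gamma)\tau_t^2\le e^{-\gamma}\tau_t^2$.

The second case cannot occur at all of the first $\lceil2\mc C/\gamma\rceil$ steps, because $\tau_t^2\ge\sigma^2=e^{-2\mc C}\tau_0^2$ for every $t$. \qed

\section{Concentration lemmas}\label{app:conc}

Throughout, $r>0$.

\begin{applem}[Hoeffding's inequality {\cite[Theorem 2.8]{BLM13}}]\label{lem:hoeff}
If $X_1,\dots,X_L$ are independent and $|X_\ell|\le B_\ell$, then
\[
\Prob\Big(\Big|\sum_\ell(X_\ell-\E X_\ell)\Big|>\Big(2r\sum_\ell B_\ell^2\Big)^{1/2}\Big)\le2e^{-r}.
\]
\end{applem}

\begin{applem}[{\cite[Theorem II.13]{DS01}}]\label{lem:ds}
If $G$ is an $n\times L$ matrix with i.i.d.\ $\mc N(0,1/n)$ entries, then for $x>0$,
\[
\Prob\big(\norm G_{\rm op}>1+\sqrt{L/n}+x\big)\le e^{-nx^2/2}.
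\]
\end{applem}

\begin{applem}\label{lem:chi}
If $X\ge0$ and $X^2\sim\chi^2_m$, then $\Prob(|X-\sqrt m|>1+\sqrt{2r})\le2e^{-r}$.
\end{applem}
\begin{IEEEproof}
In law, $X$ is a $1$-Lipschitz function of a standard Gaussian vector. Any such function satisfies $\operatorname{Var}X\le1$ and $\Prob(|X-\E X|>\sqrt{2r})\le2e^{-r}$ \cite[Theorems 3.20 and 5.6]{BLM13}. Since $\E X^2=m$, the variance bound gives $|\E X-\sqrt m|\le1$.
\end{IEEEproof}

The last lemma is the square-root form of Chernoff's bound. For binomial variables it goes back to Okamoto \cite{Oka59}.

\begin{applem}\label{lem:sqrt}
Let $S=s_0+\sum_\ell X_\ell$, where $s_0\ge0$ is a constant and the $X_\ell\in[0,B]$ are independent. Then
\[
\Prob\big(|\sqrt S-\sqrt{\E S}|>\sqrt{Br}\big)\le2e^{-r}.
\]
\end{applem}
\begin{IEEEproof}
Removing $s_0$ can only increase $|\sqrt S-\sqrt{\E S}|$. So we may assume $s_0=0$, $B=1$ and $m=\E S>0$. By convexity, $\E e^{\lambda X_\ell}\le1+(e^\lambda-1)\E X_\ell$, and hence $\E e^{\lambda S}\le\exp(m(e^\lambda-1))$ for all real $\lambda$. Take $\lambda=\log(s/m)$. Markov's inequality bounds $\Prob(S\ge s)$ for $s>m$, and $\Prob(S\le s)$ for $0<s<m$, by
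\[
\exp\{-s\log(s/m)+s-m\}\le\exp\{-(\sqrt s-\sqrt m)^2\}.
\]
The last step uses $\log(s/m)\ge2(1-\sqrt{m/s})$. Now choose $\sqrt s=\sqrt m\pm\sqrt r$. If $r\ge m$, the lower tail event is empty.
\end{IEEEproof}

\end{document}
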